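# How Fast Should an Emission Cap Move? Hidden Convexity and a Speed Limit in a Stackelberg Game with State Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg emission game of Bo, Liu, Wang and Zhang, the cap obeys $\dot Z=\Phi(Z)$ for a function $\Phi$ fixed in advance. We ask which $\Phi$ should be used to move the cap between two stationary levels when the regions play their approximate Nash strategies. Up to a constant and an error exponentially small in the length of the stationary periods, the regulator's normalized value is the time integral of a Robin eigenvalue plus a transition cost. We prove that monotone rearrangement never raises the transition cost. On monotone caps this cost is convex and non-increasing in $1/|\Phi|$, although the value need not be convex in the cap itself. Every càdlàg cap that completes the move in time $T$ has transition cost at least $\mathcal L^2/(\sqrt T+C)^2$, and one cap function attains this bound asymptotically as $T\to\infty$. Both $\mathcal L$ and that function are explicit in terms of the Robin eigenfunctions.

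## 1 Introduction

An emission target comes with a timetable, and the cost of the target depends on that timetable. Bo, Liu, Wang and Zhang [7] study a regulator who steers $n$ producing regions through prices and pays for abatement whenever the emission stock meets a moving cap. They let the regulator set the cap function $\Phi$, but they solve the game for a given $\Phi$ and compare linear choices by simulation. We study the choice of $\Phi$ itself. Recent work on emission schedules [2] and on permit reserves [3] concerns other instruments. Here the design variable is the boundary of the domain in which the leader solves her control problem.

The closest results on moving boundaries concern absorption. Building on Liu, Lou, Peng and Zhou [13], Allwright [5] shows that the principal Dirichlet eigenvalue of a periodically moving domain is at least the time average of the frozen eigenvalues, and that it is non-decreasing in the frequency. The lower bound comes from an $L^2$ estimate in which the motion of the boundary contributes nothing. Under the Robin condition of [7], that motion contributes a term of either sign.

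In stochastic thermodynamics, slow protocols are optimized by running at constant speed in a friction metric [17, 19]. That rule comes from a linear response expansion. The expansion does not cover competitors with jumps, which can be optimal in finite time [18].

We consider a move between two stationary caps $z_0$ and $z_1$, and isolate the transition cost $\mathcal H$ that the regulator pays on top of the stationary cost of the levels visited. The results hold for all positive model parameters, and for tightening as well as loosening.

- Monotone rearrangement does not raise $\mathcal H$. On monotone caps, $\mathcal H$ is convex and non-increasing in the time $dz/|\Phi(z)|$ spent at each level (Theorem 3.1). This holds at every speed.
- Among all càdlàg caps that complete the move in time $T$, the least transition cost is $\mathcal L^2/T+O(T^{-3/2})$. It is asymptotically attained by $|\Phi|\propto g^{-1/2}$, for an explicit friction coefficient $g$ (Theorem 4.1).
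- For caps in a compact range, no motion saves more than a constant over the integrated stationary cost (Corollary 5.2). This is the Robin counterpart of Allwright's bound for the present model, and it needs neither periodicity nor smoothness.

The proof has three steps. First, we show that the cost is submodular in the cap, by applying the four functions theorem [1, 11] to a time discretization. Second, we combine submodularity with invariance under time shifts. That these two properties imply convexity is the principle of L-convexity [15, 16], used for appointment dates in [6]. Convexity in the inverse of a monotone profile, together with a rearrangement inequality, is known for pair-interaction energies from Alberti and Bellettini [4] and Carlen et al. [9]. Our cost is not given by pair interactions, so their computations do not apply. Finally, the monotonicity just obtained lets us replace any cap by a slow one. For slow caps we use an $H^1$ energy chosen to absorb the boundary term.

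Section 2 formulates the design problem. Section 3 proves convexity, Section 4 finds the asymptotically optimal cap function, and Section 5 draws policy conclusions. Appendix A contains three limit arguments.

**Notations.** We write $\pi(f)=\int f\,d\pi$ and use one letter for a measure and its density. Primes on functions of the state denote $x$-derivatives. Constants $C$ may change from line to line. They depend only on the model parameters and on a compact interval containing the cap levels considered.

## 2 Problem Formulation

### 2.1 State Process with Reflection at a General Cap

A *cap* is a càdlàg function $Z$ on $\mathbb R$ with values in a compact subset of $(0,\infty)$. When the regions use the strategies of [7, Section 3], the emission stock under a price adjustment $u$ satisfies
$$dX=\big(b+(\beta u-\delta)X\big)dt+\sigma X\,dW-dA .$$
Here $A$ is the minimal abatement that keeps $X\le Z$. In the notation of [7], $b=\mu\nu^{(n)}(a/2c)$ and $\beta=\mu\nu^{(n)}(1/2c)$. The leader's value on $[s,t]$, starting from $x$, is
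$$V^Z_{s,t}(x)=\inf_u\mathbb E\Big[\int_s^tc_{\rm P}u^2\,dr+c_{\rm A}A(t)+c_{\rm E}X(t)\Big].$$
The infimum is over square-integrable controls that are progressive for the Brownian filtration. We impose no a priori bound on their norm. All parameters are positive, and we set
$$\eta=\frac{\beta^2}{2c_{\rm P}\sigma^2},\qquad \theta=\eta c_{\rm A}.$$

The construction in [7, Section 4.2] gives the state $Y$ and the abatement $R$ for $u=0$, also when $Z$ jumps. With $K(r)=\exp\{-(\delta+\sigma^2/2)(r-s)+\sigma(W(r)-W(s))\}$ and $\bar R(s-)=0$,
$$
\begin{aligned}
\bar R(r)&=\sup_{v\in[s,r]}\Big(x+b\int_s^vK^{-1}-\frac{Z(v)}{K(v)}\Big)^+,\\
R(r)&=\int_{[s,r]}K\,d\bar R,\qquad Y(r)=K(r)\Big(x+b\int_s^rK^{-1}-\bar R(r)\Big).
\end{aligned}\tag{2.1}
$$
Thus $0<Y\le Z$. Define $P^Z_{s,t}f(x)=\mathbb E[e^{-\theta R(t)}f(Y(t))]$. Then
$$\eta V^Z_{s,t}=-\log P^Z_{s,t}f_{\rm E},\qquad f_{\rm E}(x)=e^{-\eta c_{\rm E}x}.\tag{2.2}$$

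This is the representation of [7, Corollary 4.4]. For general caps it follows from the Boué–Dupuis formula [8], in the form of [10, Theorem 1.1]: for integrable $F\ge0$,
$$-\log\mathbb Ee^{-F(W)}=\inf_v\mathbb E\Big[F\Big(W+\int v\Big)+\frac12\int v^2\Big].$$
Indeed, the shift $v=\beta u/\sigma$ turns $(Y,R)$ into $(X,A)$.

### 2.2 The Stationary Robin Problem

Set
$$\alpha(x)=\tfrac12\sigma^2x^2,\qquad m(x)=x^{-2-2\delta/\sigma^2}e^{-2b/(\sigma^2x)},\qquad \ell(x)=\theta(b-\delta x)-\theta^2\alpha(x).$$
Then $(\alpha m)'=(b-\delta x)m$, and the generator of $Y$ is $\mathcal Gf=m^{-1}(\alpha mf')'$. The function $\kappa(x)=(\alpha m)(x)^{-1}\int_0^xm$ tends to $1/b$ as $x\downarrow0$.

**Lemma 2.1.** *There are $\lambda(z)>0$ and positive $\psi_z\in C^1[0,z]$, depending smoothly on $z>0$, such that*
$$\mathcal G\psi_z=-\lambda(z)\psi_z,\qquad \psi_z'(z)=-\theta\psi_z(z).$$
*They satisfy $-\theta\le\psi_z'/\psi_z\le0$ and $\Delta(z):=\lambda(z)-\ell(z)>0$.*

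*Proof.* Consider the Volterra equation
$$\phi(x)=1-\lambda\int_0^x\frac1{\alpha m}(y)\int_0^y\phi\, m\;dy.$$
The $j$-th term of its Neumann series is bounded by $(|\lambda|\int_0^x\kappa)^j/j!$. So the solution $\phi(\cdot,\lambda)$ is entire in $\lambda$ with values in $C^1[0,z]$.

Increase $\lambda$ from $0$ for as long as $\phi>0$ on $[0,z]$. In this range $\phi$ is non-increasing in $x$, and the Wronskian identity gives
$$\partial_\lambda\Big(-\frac{\phi'}{\phi}\Big)(z)=\frac{\int_0^z\phi^2m}{(\alpha m\phi^2)(z)}\ge\kappa(z).$$
If the range has a finite endpoint, then $\phi(z)=0>\phi'(z)$ there. In either case $-\phi'(z)/\phi(z)$ increases from $0$ to $\infty$. It therefore equals $\theta$ at one point $\lambda(z)$, which is smooth in $z$ by the implicit function theorem. Take $\psi_z=\phi(\cdot,\lambda(z))$.

The function $\alpha me^{-\theta x}(\psi_z'+\theta\psi_z)$ vanishes at $0$ and at $z$, and its derivative is $(\ell-\lambda(z))me^{-\theta x}\psi_z$. Since $\ell$ is strictly decreasing, this derivative changes sign once, from positive to negative. Both remaining claims follow. ∎

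Let $\pi_z$ be the probability on $(0,z]$ with density proportional to $\psi_z^2m$, and let $\omega_z=\partial_z\log\psi_z$. We multiply $\psi_z$ by a smooth positive function of $z$ so that
$$\pi_z(\omega_z)=0.\tag{2.3}$$
This fixes the family $(\psi_z)$ up to one common factor.

By Girsanov's theorem, $Q^z_tf=e^{\lambda(z)t}\psi_z^{-1}P^z_{0,t}(\psi_zf)$ is the semigroup of the diffusion reflected at $z$ with generator $\mathcal G_zf=\pi_z^{-1}(\alpha\pi_zf')'$. Its invariant law is $\pi_z$. Lemma 2.1 gives
$$\int_0^z\frac{\pi_z((0,x])}{\alpha(x)\pi_z(x)}\,dx\le e^{2\theta z}\int_0^z\kappa\le C.\tag{2.4}$$

### 2.3 Cap Design Problem

**Definition 2.2 (Transition cost).** A *transition* from $z_0$ to $z_1$ of duration $T\ge0$ is a cap with $Z=z_0$ on $(-\infty,0)$ and $Z=z_1$ on $[T,\infty)$. Its *transition cost* is
$$\mathcal H(Z)=-\log\pi_{z_0}\big(\psi_{z_0}^{-1}P^Z_{0,T}\psi_{z_1}\big)-\int_0^T\lambda(Z(t))\,dt.\tag{2.5}$$

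Since $\pi_{z_0}Q_t^{z_0}=\pi_{z_0}$ and $Q_t^{z_1}1=1$, enlarging the window $[0,T]$ does not change (2.5). Hence $\mathcal H$ is defined for time shifts of transitions and is invariant under them. It enters the leader's value as follows.

**Proposition 2.3.** *Let $v_0(x)=-\log\psi_{z_0}(x)-\log\pi_{z_1}(f_{\rm E}/\psi_{z_1})$. For every transition $Z$ from $z_0$ to $z_1$ of duration $T$, every $S\ge0$ and every $x\in(0,z_0]$,*
$$\Big|\eta V^Z_{-S,T+S}(x)-\int_{-S}^{T+S}\lambda(Z)\,dt-\mathcal H(Z)-v_0(x)\Big|\le Ce^{-S/C}.$$
*The constant is independent of $T$ and of the path, and is locally uniform in $z_0,z_1$.*

The proof is in Appendix A.

Let $I$ be the closed interval between $z_0$ and $z_1$. The *dwell measure* $\tau_Z$ of a transition is the occupation measure on $[0,T]$ of the projection of $Z$ onto $I$. Every finite measure $\tau$ on $I$ is the dwell measure of exactly one monotone transition $Z^\tau$ of duration $\tau(I)$. We write $\mathcal H[\tau]=\mathcal H(Z^\tau)$. A cap that solves $\dot Z=\Phi(Z)$ until it reaches $z_1$ has
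$$\tau(dz)=\frac{dz}{|\Phi(z)|}.$$
Atoms of $\tau$ are pauses, and gaps in its support are jumps.

## 3 Convexity of the Transition Cost

**Theorem 3.1.** *Let $z_0,z_1>0$.*

1. *The map $\tau\mapsto\mathcal H[\tau]$ is convex on the finite measures on $I$.*
2. *If $\tau\le\tau'$, then $\mathcal H[\tau']\le\mathcal H[\tau]$.*
3. *Every transition from $z_0$ to $z_1$ satisfies $\mathcal H(Z)\ge\mathcal H[\tau_Z]$. In particular, $\mathcal H(Z)\ge0$ if $z_0=z_1$.*

We need two auxiliary results. Let $\mathcal K$ be the class of positive non-increasing functions $f$ on $(0,\infty)$ for which $\tilde f(x)=e^{\theta x}f(x)$ is non-decreasing. Such functions are bounded and Lipschitz. Immediate abatement down to level $z$ acts by
$$\Gamma_zf(x)=e^{-\theta(x-z)^+}f(x\wedge z).$$
Lemma 2.1 shows that $\Gamma_z\psi_z\in\mathcal K$.

**Lemma 3.2.** *Let $f\in\mathcal K$ and let $Z,Z'$ be caps. Then $P^Z_{s,t}f\in\mathcal K$, and for all $x,y>0$,*
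$$P_{s,t}^Zf(x)\,P_{s,t}^{Z'}f(y)\le P_{s,t}^{Z\wedge Z'}f(x\wedge y)\,P_{s,t}^{Z\vee Z'}f(x\vee y).\tag{3.1}$$
*Consequently, any two shifted transitions from $z_0$ to $z_1$ satisfy*
$$\mathcal H(Z\wedge Z')+\mathcal H(Z\vee Z')\le\mathcal H(Z)+\mathcal H(Z').\tag{3.2}$$

*Proof.* Let $h=(t-s)/N$ and $t_i=s+ih$. Put $\Lambda f(x)=\mathbb Ef(\xi(x+bh))$, where $\xi$ has the lognormal law of $K(s+h)$. Appendix A shows that
$$\Gamma_{Z(t_0)}\Lambda\Gamma_{Z(t_1)}\cdots\Lambda\Gamma_{Z(t_N)}f(x)\longrightarrow P^Z_{s,t}f(x)\qquad(N\to\infty).\tag{3.3}$$

The operator $\Gamma_z$ preserves $\mathcal K$, because $\widetilde{\Gamma_zf}(x)=\tilde f(x\wedge z)$. So does $\Lambda$, because
$$0\le-(\Lambda f)'(x)\le\theta\,\mathbb E\big[\xi f(\xi(x+bh))\big]\le\theta\,\mathbb E[\xi]\,\Lambda f(x)\le\theta\Lambda f(x).$$
Here we used Chebyshev's inequality for oppositely monotone functions of $\xi$, and $\mathbb E\xi=e^{-\delta h}$.

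Call $(f_1,f_2,f_3,f_4)\in\mathcal K^4$ *ordered* if $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$. The condition is the same for the $\tilde f_i$, and $(f,f,f,f)$ is ordered. For an ordered quadruple,
$$
\begin{aligned}
\tilde f_1(x\wedge z)\,\tilde f_2(y\wedge z')&\le\tilde f_3(x\wedge y\wedge z\wedge z')\,\tilde f_4\big((x\wedge z)\vee(y\wedge z')\big)\\
&\le\tilde f_3(x\wedge y\wedge z\wedge z')\,\tilde f_4\big((x\vee y)\wedge(z\vee z')\big),
\end{aligned}
$$
since $\tilde f_4$ is non-decreasing. Hence $(\Gamma_zf_1,\Gamma_{z'}f_2,\Gamma_{z\wedge z'}f_3,\Gamma_{z\vee z'}f_4)$ is ordered.

The kernel $k(x,x')$ of $\Lambda$ is a product of functions of one variable and the factor $\exp\{\log(x+bh)\log x'/(\sigma^2h)\}$. Therefore
$$k(x,x')k(y,y')\le k(x\wedge y,x'\wedge y')\,k(x\vee y,x'\vee y').$$
The four functions theorem [11, Theorem 2.1] states that non-negative functions with $g_1(x')g_2(y')\le g_3(x'\wedge y')g_4(x'\vee y')$ satisfy $\int g_1\int g_2\le\int g_3\int g_4$. Apply it to
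$$k(x,\cdot)f_1,\qquad k(y,\cdot)f_2,\qquad k(x\wedge y,\cdot)f_3,\qquad k(x\vee y,\cdot)f_4.$$
It shows that $(\Lambda f_1,\dots,\Lambda f_4)$ is ordered. Induction and (3.3) give the first two claims.

For (3.2), choose a common window and $f=\Gamma_{z_1}\psi_{z_1}$. Apply the four functions theorem to (3.1) with the weight $\pi_{z_0}/\psi_{z_0}$. The integrals of $\lambda$ cancel, since $\lambda(Z\wedge Z')+\lambda(Z\vee Z')=\lambda(Z)+\lambda(Z')$. ∎

**Lemma 3.3.**

1. *The map $\tau\mapsto\mathcal H[\tau]$ is weakly continuous. If $Z$ is a transition of duration $T>0$ and $h=T/k$, then $\mathcal H(Z(h\lfloor\cdot/h\rfloor))\to\mathcal H(Z)$ as $k\to\infty$.*
2. *A piecewise constant transition with at most $k$ jumps satisfies $|\mathcal H(Z)|\le Ck$, whatever the dates of the jumps.*

*Proof.* Part 1 is proved in Appendix A. For part 2, evaluate (2.5) backwards in time. On an interval where $Z=z$, use $e^{\lambda(z)t}P^z_{0,t}\psi_z=\psi_z$. At a jump from $z$ to $z'$, use $e^{-C}\psi_z\le\Gamma_{z'}\psi_{z'}\le e^C\psi_z$ on $(0,z]$. ∎

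*Proof of Theorem 3.1.* **Part 1.** We may assume $z_0\ne z_1$. Fix a strictly monotone sequence of levels $z_0=y_0,y_1,\dots,y_k=z_1$. For dates $p=(p_1\le\dots\le p_k)$, let
$$Z_p(t)=y_{\#\{i:\,p_i\le t\}},\qquad F(p)=\mathcal H(Z_p)=\mathcal H\Big[\sum_{0<i<k}(p_{i+1}-p_i)\delta_{y_i}\Big].$$
Then $F$ is continuous, and $F(p+c)=F(p)$ for every scalar $c$. The caps $Z_{p\wedge q}$ and $Z_{p\vee q}$ are $Z_p\wedge Z_q$ and $Z_p\vee Z_q$ in some order.

Given $p$ and $q$, let $c$ be the midpoint between the smallest and largest coordinates of $p-q$. Set
$$p'=p\wedge(q+c),\qquad q'=\big(p\vee(q+c)\big)-c.$$
Inequality (3.2) and shift invariance give $F(p')+F(q')\le F(p)+F(q)$. Moreover,
$$p'+q'=p+q,\qquad p'-q'=c-|p-q-c|.$$
So this operation preserves the sum and at least halves the oscillation of the difference. Under iteration, both vectors converge to $(p+q)/2$ modulo scalar shifts. Hence
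$$2F\big((p+q)/2\big)\le F(p)+F(q).$$
This proves midpoint convexity for finitely supported measures. Weak continuity gives convexity in general.

**Part 2.** For finitely supported $\tau$ and $\nu$, the function $r\mapsto\mathcal H[\tau+r\nu]$ is convex on $[0,\infty)$. It is bounded by Lemma 3.3, so it is non-increasing. Weak continuity extends $\mathcal H[\tau+\nu]\le\mathcal H[\tau]$ to all finite measures.

**Part 3.** We sort many translates of $Z$, in the spirit of Lorentz's inequality [14]. By Lemma 3.3 we may assume that $Z$ equals a constant $a_i$ on each slot $[(i-1)h,ih)$, with $a_i=z_0$ for $i\le0$ and $a_i=z_1$ for $i>k$.

For $N>2k$, let $Z^{(1)}\le\dots\le Z^{(N)}$ be the pointwise order statistics of the caps $Z(\cdot-lh)$, $0\le l<N$. Bubble sort produces them by finitely many replacements of a pair of caps by its minimum and maximum. Thus (3.2) gives
$$\sum_{j=1}^N\mathcal H(Z^{(j)})\le N\mathcal H(Z).\tag{3.4}$$

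In slot $i$ the list being sorted is $a_{i-N+1},\dots,a_i$. For $k\le i\le N$, it consists of $a_1,\dots,a_k$, together with $N-i$ copies of $z_0$ and $i-k$ copies of $z_1$. Over these slots each $Z^{(j)}$ is monotone and takes at most $k+2$ values. It has at most $k$ jumps before them and at most $k$ after them. Hence $\mathcal H(Z^{(j)})\ge-C(3k+1)$.

Now let $k<j\le N-k$. Then $Z^{(j)}=z_0$ for $i\le k$, and $Z^{(j)}=z_1$ for $i\ge N$. At most $k$ entries of the list lie outside $I$, so projecting the list onto $I$ does not change $Z^{(j)}$. In the sorted projected list, the $k$ projected values form a block between the copies of $z_0$ and the copies of $z_1$. As $i$ runs from $k$ to $N$, this block moves from one end to the other, by one place per slot. Each of its entries passes position $j$ exactly once, so $Z^{(j)}$ is a shift of $Z^{\tau_Z}$.

Inequality (3.4) now yields
$$(N-2k)\mathcal H[\tau_Z]-2kC(3k+1)\le N\mathcal H(Z).$$
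Divide by $N$ and let $N\to\infty$. ∎

## 4 The Leader's Optimal Cap Function

### 4.1 The Friction Coefficient and the Speed Limit

Throughout this section $z_0\ne z_1$, and constants depend only on $I$ and the model parameters. Define
$$g(z)=\int_0^z\frac{\big(\int_0^x\omega_z\,d\pi_z\big)^2}{\alpha(x)\pi_z(x)}\,dx+\frac{\pi_z(\omega_z^2)}{\Delta(z)},\qquad \mathcal L=\int_I\sqrt{g(z)}\,dz.\tag{4.1}$$
The function $g$ is smooth. It is positive because $\omega_z\not\equiv0$, by (4.3) below.

**Theorem 4.1.** *Let $z_0\ne z_1$.*

1. *Every transition from $z_0$ to $z_1$ of duration $T\ge0$, monotone or not, satisfies*
$$\mathcal H(Z)\ge\frac{\mathcal L^2}{(\sqrt T+C)^2}.$$
2. *The cap function*
$$\Phi_T^*(z)=\operatorname{sgn}(z_1-z_0)\,\frac{\mathcal L}{T\sqrt{g(z)}}$$
*generates a transition $Z_T^*$ of duration $T$. For $T\ge C$ it satisfies $\mathcal H(Z^*_T)\le\mathcal L^2/T+C/T^2$.*
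3. *If $Z_T$ are monotone transitions of duration $T$ with $T\mathcal H(Z_T)\to\mathcal L^2$ as $T\to\infty$, then $\|Z_T-Z^*_T\|_\infty\to0$.*
4. *Let $\Phi$ be Lipschitz on $I$ with $(z_1-z_0)\Phi>0$, and let $Z_B$ be the transition generated by $B\Phi$. Then $\mathcal H(Z_B)$ is strictly increasing in $B>0$, and*
$$\lim_{B\downarrow0}\frac{\mathcal H(Z_B)}B=\int_Ig\,|\Phi|\,dz.$$

### 4.2 An Energy Estimate for Slow Caps

**Lemma 4.2.** *There is $\epsilon_0>0$ with the following property. Let $Z$ be a monotone transition from $z_0$ to $z_1$ that is $\epsilon$-Lipschitz on $\mathbb R$, with $\epsilon\le\epsilon_0$. Then*
$$0\le\mathcal H(Z)\le(1+C\epsilon)\int g(Z)\dot Z^2\,dt,$$
*and for every $\zeta\in C^1(I)$,*
$$\Big|\int_I\zeta\sqrt g\,dz\Big|\le\sqrt{\mathcal H(Z)}\,\Big\{(1+C\epsilon)\,\tau_Z(\zeta^2)^{1/2}+C\|\zeta\|_{C^1}\Big\}.\tag{4.2}$$

*Proof.* Mollification in time preserves monotonicity and the Lipschitz bound, and approximates $\dot Z$ in $L^2$. By Lemma 3.3 we may therefore assume $Z\in C^\infty(\mathbb R)$.

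Call a function on $(0,z]$ *regular* if it is smooth and each of its derivatives, including the function itself, grows at most polynomially in $1/x$. The functions $\psi_z^{\pm1}$ and $\omega_z$ are regular, by their differential equations. Since $m$ decays exponentially in $1/x$, regular functions produce no boundary terms at $0$.

**Step 1: the energy.** Let $\mathcal E_z(f,h)=\pi_z(\alpha f'h')$ and $\rho_z=\pi_z(z)$. Green's formula reads
$$\pi_z(h\,\mathcal G_zf)=-\mathcal E_z(f,h)+\alpha(z)\rho_zf'(z)h(z).$$
The eigenvalue equation gives $(\log\psi_z)''(z)=-\Delta(z)/\alpha(z)$. Differentiating that equation and the Robin condition in $z$, we find
$$\mathcal G_z\omega_z=-\frac{d\lambda}{dz},\qquad\omega_z'(z)=\frac{\Delta(z)}{\alpha(z)}.\tag{4.3}$$
Write $\bar h=h-\pi_z(h)$. Green's formula for $\omega_z$ and $\bar h$ then gives
$$\rho_z\bar h(z)=\mathcal E_z(\omega_z,h)/\Delta(z).\tag{4.4}$$

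This identity dictates the choice of energy:
$$[f,h]_z=\pi_z(\bar f\bar h)+\frac{\mathcal E_z(f,h)}{\Delta(z)},\qquad\|f\|_z^2=[f,f]_z.$$
By (2.3) and (4.4), for fixed $h$,
$$\partial_z\pi_z(h)=2\pi_z(\omega_zh)+\rho_z\bar h(z)=\pi_z(\omega_zh)+[\omega_z,h]_z.\tag{4.5}$$
Identity (4.4) also gives $|\bar h(z)|\le C\|h\|_z$. Apply the first equality in (4.5) to $\bar f\bar h$ and to $\alpha f'h'$. For fixed $f$ and $h$, this yields
$$\big|\partial_z[f,h]_z\big|\le C\|f\|_z\|h\|_z\qquad\text{whenever }f'(z)=0.\tag{4.6}$$

If $f'(z)=h'(z)=0$, Green's formula gives
$$\mathcal D_z(f,h):=-[f,\mathcal G_zh]_z=\mathcal E_z(f,h)+\frac{\pi_z(\mathcal G_zf\,\mathcal G_zh)}{\Delta(z)}.$$
So $\mathcal D_z$ is symmetric and non-negative on such functions. The Cauchy–Schwarz inequality and (2.4) give $\pi_z((f-f(z))^2)\le C\mathcal E_z(f,f)$. Hence
$$\|f\|_z^2\le C\mathcal D_z(f,f).\tag{4.7}$$

Define $\chi_z$ by $\chi_z(0)=0$ and $\alpha\pi_z\chi_z'=-\int_0^x\omega_z\,d\pi_z$. Then $\mathcal G_z\chi_z=-\omega_z$, and $\chi_z'(z)=0$ by (2.3). The functions $\omega_z$, $\chi_z$ and $\partial_z\chi_z$ are bounded in $C^1[0,z]$, uniformly for $z\in I$. Formula (4.1) says that
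$$g(z)=\mathcal D_z(\chi_z,\chi_z)=[\chi_z,\omega_z]_z.$$

**Step 2: the backward equation.** Let
$$\Psi(t,x)=e^{\int_t^T\lambda(Z)}P^Z_{t,T}\psi_{z_1}(x),$$
extended by $\psi_{z_1}$ for $t>T$. It is continuous by (2.1).

Near any point with $0<x\le Z(t)$, the variable $x/Z(t)$ flattens the boundary, and $\mathcal G$ is uniformly elliptic with smooth coefficients. Solve the local problem with the Robin condition on the cap and with data $\Psi$ on the rest of the parabolic boundary. Itô's formula and the strong Markov property identify the solution with $\Psi$. By Schauder theory [12, Chapter IV], $\Psi$ is smooth up to the cap, and
$$\partial_t\Psi+(\mathcal G+\lambda(Z))\Psi=0,\qquad \Psi'=-\theta\Psi\ \text{ at }x=Z(t).$$
Near a small $x_*>0$, rescaling space and time by $x_*^2$ gives a uniformly parabolic equation with uniformly smooth coefficients. Interior estimates then bound every derivative of $\Psi$ by a power of $1/x$. Thus $\Psi$ is regular, and we may differentiate under the integrals below.

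From now on the subscript $Z(t)$ is omitted. Put
$$c(t)=\pi(\Psi/\psi),\qquad\varphi=\frac{\Psi}{c\,\psi},\qquad w(t)=[\omega,\varphi].$$
The ratio $f=\Psi/\psi$ satisfies $\partial_tf=-\mathcal G_Zf-\dot Z\omega f$, with $f'=0$ at the cap. So (4.5) gives $\dot c/c=\dot Zw$. Since $c(T)=1$ and $c(0)=e^{-\mathcal H(Z)}$,
$$\mathcal H(Z)=\int_0^T\dot Zw\,dt.\tag{4.8}$$
Furthermore,
$$\partial_t\varphi=-\mathcal G_Z\varphi-\dot Z(\omega+r),\qquad r=\omega(\varphi-1)+w\varphi.\tag{4.9}$$

By Lemmas 2.1 and 3.2, $|(\log\varphi)'|\le\theta$. As $\pi(\varphi)=1$, it follows that $\|\varphi\|\le C$ and $|w|\le C$. Therefore $\|r\|\le C\|\varphi\|$. Finally, put $D(t)=\mathcal D(\varphi,\varphi)$. Since $w=\mathcal D(\varphi,\chi)$,
$$w^2\le g(Z)D.\tag{4.10}$$

**Step 3: the upper bound.** From (4.6) and (4.9),
$$\tfrac12\tfrac d{dt}\|\varphi\|^2=D-\dot Zw+O\big(|\dot Z|\,\|\varphi\|^2\big).$$
Integrate, using $\varphi(T)=1$, (4.7) and (4.8):
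$$\mathcal H(Z)\ge\tfrac12\|\varphi(0)\|^2+(1-C\epsilon)\int_0^TD\,dt.\tag{4.11}$$
Choose $\epsilon_0$ with $C\epsilon_0\le1/2$. Then $\mathcal H(Z)\ge0$. By (4.8), (4.10) and (4.11),
$$\mathcal H(Z)^2\le\int g(Z)\dot Z^2dt\int D\,dt\le(1+C\epsilon)\,\mathcal H(Z)\int g(Z)\dot Z^2dt.$$
This is the first assertion.

**Step 4: the lower bound.** Let $M(t)=[\chi,\varphi]$. Then $|M|\le C\|\varphi\|$ and $M(T)=0$. From (4.6) and (4.9),
$$\dot M=w-g(Z)\dot Z+O\big(|\dot Z|\,\|\varphi\|\big).$$
Multiply by $(\zeta/\sqrt g)(Z)$ and integrate by parts in time. With (4.10), this gives
$$\Big|\int_I\zeta\sqrt g\,dz\Big|\le\int_0^T|\zeta(Z)|\sqrt D\,dt+C\|\zeta\|_{C^1}\Big(\|\varphi(0)\|+\int_0^T|\dot Z|\,\|\varphi\|\,dt\Big).$$
Because $Z$ is monotone, $\int\dot Z^2dt\le\epsilon|I|$. The Cauchy–Schwarz inequality, (4.7) and (4.11) now give (4.2). ∎

### 4.3 Proof of Theorem 4.1

**Part 1.** Let $\epsilon=\epsilon_0/(1+\sqrt T)$ and $\tau'=\tau_Z+\epsilon^{-1}dz$ on $I$. The cap $Z^{\tau'}$ is $\epsilon$-Lipschitz, and Theorem 3.1 gives $\mathcal H(Z)\ge\mathcal H[\tau']$. Hence (4.2) implies
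$$\Big|\int_I\zeta\sqrt g\,dz\Big|\le\sqrt{\mathcal H(Z)}\,\Big\{(1+C\epsilon)\Big(\tau_Z(\zeta^2)+\frac1\epsilon\int_I\zeta^2dz\Big)^{1/2}+C\|\zeta\|_{C^1}\Big\}.\tag{4.12}$$
For $\zeta=1$ the expression in braces is at most $\sqrt T+C$.

**Part 2.** We have $\int_Idz/|\Phi^*_T|=T$ and $\int_Ig|\Phi_T^*|\,dz=\mathcal L^2/T$. The speed is at most $C/T$, so the upper bound of Lemma 4.2 applies.

**Part 3.** Let $\nu$ be a weak limit point of $\tau_{Z_T}/T$, and let $\nu^*=\sqrt g\,dz/\mathcal L$. Both are probabilities on $I$. Passing to the limit in (4.12) gives $\nu^*(\zeta)^2\le\nu(\zeta^2)$ for all $\zeta\in C^1(I)$.

Take $\zeta=1+rh$ and let $r\to0$ from both sides. This gives $\nu(h)=\nu^*(h)$ for all $h\in C^1(I)$, so $\nu=\nu^*$. The monotone $I$-valued functions $Z_T(T\,\cdot)$ therefore converge on $(0,1)$ to $Z^{\nu^*}=Z^*_T(T\,\cdot)$. The limit runs continuously from $z_0$ to $z_1$, so the convergence is uniform.

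**Part 4.** The upper bound of Lemma 4.2 gives $\limsup_{B\downarrow0}\mathcal H(Z_B)/B\le\int_Ig|\Phi|$. Inequality (4.2) gives
$$\Big(\int_I\zeta\sqrt g\,dz\Big)^2\le\liminf_{B\downarrow0}\frac{\mathcal H(Z_B)}B\int_I\frac{\zeta^2}{|\Phi|}\,dz.$$
Letting $\zeta\to\sqrt g\,|\Phi|$ uniformly proves the limit. The function $r\mapsto\mathcal H[r\,dz/|\Phi|]$ is convex, is positive by part 1, and tends to $0$ as $r\to\infty$. It is therefore strictly decreasing. ∎

## 5 Policy Analysis

The simulations in [7] use $\Phi(z)=B_Z(z_\infty-z)$, where $z_\infty=A_Z/B_Z$. Fix $z_\infty$ and stop the cap at a level strictly between $z_0$ and $z_\infty$. By Theorems 3.1 and 4.1, the transition cost is strictly increasing in the adjustment speed $B_Z$ and convex in $1/B_Z$.

A planner may also charge a damage for each unit of time that the cap spends at level $z$. By Proposition 2.3, her objective between stationary regimes then has the form
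$$\mathcal J(Z)=\mathcal H(Z)+\int_0^T\gamma(Z(t))\,dt,$$
where $\gamma$ is $\lambda$ plus $\eta$ times the damage rate.

**Corollary 5.1.** *Let $\gamma$ be continuous on $I$ and let $T>0$. Among $I$-valued transitions of duration $T$, the functional $\mathcal J$ has a monotone minimizer. It solves the convex program*
$$\min\big\{\mathcal H[\tau]+\tau(\gamma):\ \tau(I)=T\big\}.$$
*If $z_1<z_0$, a single drop from $z_0$ to $z_1$ before time $T$ is never optimal.*

*Proof.* The first two claims follow from Theorem 3.1, Lemma 3.3 and weak compactness.

For the last claim, let $z\in(z_1,z_0)$ and $f=\Gamma_{z_1}\psi_{z_1}$. This function is $C^1$ and piecewise $C^2$, and $f'=-\theta f$ above $z_1$. Also $\mathcal Gf=-kf$, where $k=\lambda(z_1)$ below $z_1$ and $k=\ell$ above $z_1$. Itô's formula gives
$$P^z_{0,r}f(x)=f(x)-\mathbb E\int_0^re^{-\theta R}(kf)(Y)\,dt.$$
By (2.5), $e^{-\mathcal H[r\delta_z]}=e^{\lambda(z)r}\pi_{z_0}(\psi_{z_0}^{-1}P^z_{0,r}f)$. Let $\varpi$ be the probability on $(0,z_0]$ with density proportional to $f\psi_{z_0}m$. Bounded convergence gives
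$$\frac d{dr}\mathcal H[r\delta_z]\Big|_{r=0+}=\varpi\big(k(\cdot\wedge z)\big)-\lambda(z).$$
As $z\downarrow z_1$, the right side tends to $-\Delta(z_1)\,\varpi((z_1,z_0])<0$, while $\gamma(z)-\gamma(z_1)\to0$. So moving a little dwell time from $z_1$ to a nearby level $z$ lowers $\mathcal J$. ∎

The model contains no explicit cost of adjusting the cap. Even so, some phasing-in beats an immediate cut, however large the continuous damage rate is.

**Corollary 5.2.** *Let $J\subset(0,\infty)$ be a compact interval.*

1. *For every $J$-valued cap, every $T>0$ and every $x\in(0,Z(0)]$,*
$$\eta V^Z_{0,T}(x)\ge\int_0^T\lambda(Z(t))\,dt-C.$$
2. *Fix $x\in(0,\min J]$. The infimum of $\eta V^Z_{0,T}(x)/T$ over $J$-valued caps with time average $\bar z\in J$ on $[0,T]$ converges, as $T\to\infty$, to the convex envelope of $\lambda|_J$ at $\bar z$.*
3. *If $\eta c_{\rm A}b>\delta$, then $\lambda$ is not convex on any interval $(0,z)$.*

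*Proof.* Extend $Z|_{[0,T]}$ by constants. Theorems 3.1 and 4.1 give $\mathcal H(Z)\ge0$, and Proposition 2.3 with $S=0$ gives part 1.

In part 2, the lower bound follows from Jensen's inequality. Two-level caps with one jump attain it in the limit, by Lemma 3.3 and Proposition 2.3.

For part 3, the proof of Lemma 2.1 shows that $\Delta(z)$ is the mean of $\ell-\ell(z)$ under the weight $e^{-\theta x}\psi_zm$ on $(0,z)$. The factor $e^{-\theta x}\psi_z$ is constant up to a factor $1+O(z)$. By l'Hôpital's rule, as $z\downarrow0$,
$$\int_0^zm\sim\frac{(\alpha m)(z)}b,\qquad\int_0^z(z-x)m\,dx\sim\frac{(\alpha^2m)(z)}{b^2}.$$
Hence $\Delta(z)\sim\theta\delta\alpha(z)/b$, and
$$\lambda(z)=\theta b-\theta\delta z-\frac{\sigma^2\theta}{2b}(\theta b-\delta)z^2+o(z^2).$$
If $\theta b>\delta$, then $\lambda(z)+\lambda(3z)<2\lambda(2z)$ for small $z$. ∎

The parameters of [7] give $\eta c_{\rm A}b\approx3.9$ and $\delta=0.1$. For them, the leader's value over long horizons is not convex in the cap, and some steady caps are beaten by two-level caps with the same average. Convexity appears when the cap is described by the dates at which it reaches each level.

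We have not proved that the minimizer is unique for a fixed deadline. We also leave open whether the long-run cost of a periodic cap is monotone in its frequency.

## Appendix A: Proofs of Convergence (3.3), Lemma 3.3(1) and Proposition 2.3

The first two proofs use the same observation. Suppose that non-decreasing functions $\bar R_j$ on $[s,t]$ converge to $\bar R$ almost everywhere and at $t$. Then $d\bar R_j\to d\bar R$ weakly, and since $K$ is continuous, $\int K\,d\bar R_j\to R(t)$.

*Proof of (3.3).* The left side is $\mathbb E[e^{-\theta R_N}f(Y_N)]$ for the chain
$$Y_0=x\wedge Z(t_0),\qquad Y_{i+1}=\Big(\frac{K(t_{i+1})}{K(t_i)}(Y_i+bh)\Big)\wedge Z(t_{i+1}),$$
where $R_N$ is the total amount cut off. Dividing by $K$ and using induction shows that the chain is given by (2.1) with two changes. The integrals of $K^{-1}$ become left Riemann sums, and the supremum is restricted to the grid.

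Since $Z$ is right-continuous and $t$ is a grid point, the discrete supremum converges to $\bar R(r)$ at $r=t$ and at every continuity point $r$ of $Z$. Hence $(Y_N,R_N)\to(Y(t),R(t))$ pathwise. Bounded convergence completes the proof. ∎

*Proof of Lemma 3.3(1).* In both cases the approximating caps $Z_j$ have a common compact range, and their transitions lie in the interior of a common window $[s,t]$. They converge to $Z$ at its continuity points. They also satisfy
$$\liminf_jZ_j(r_j)\ge Z(r-)\wedge Z(r)\qquad\text{whenever }r_j\to r.$$

Let $r>s$ be a continuity point of $Z$. Convergence at continuity points gives $\liminf\bar R_j(r)\ge\bar R(r)$. The displayed property, applied to a convergent subsequence of near-maximizers in (2.1), gives $\limsup\bar R_j(r)\le\bar R(r)$. So $(Y_j(t),R_j(t))\to(Y(t),R(t))$ pathwise, and bounded convergence applies to both terms of (2.5). ∎

*Proof of Proposition 2.3.* Run two copies of the diffusion with semigroup $Q^z$ on the same Brownian motion. They stay ordered, and they have merged by the time the lower one reaches $z$. The mean of that time is at most the integral in (2.4), uniformly in the starting point. Markov's inequality and the Markov property then give
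$$\sup_x\|Q^z_S(x,\cdot)-\pi_z\|_{\rm TV}\le Ce^{-S/C}.$$
Consequently, for every positive $f$ with $\sup f/\inf f\le C$,
$$\big|\log Q_S^zf-\log\pi_z(f)\big|\le Ce^{-S/C}.\tag{A.1}$$

By (2.2) and the Markov property,
$$e^{-\eta V^Z_{-S,T+S}(x)+S\lambda(z_0)+S\lambda(z_1)}=\psi_{z_0}(x)\,Q_S^{z_0}\Big[\psi_{z_0}^{-1}P^Z_{0,T}\big(\psi_{z_1}Q_S^{z_1}(f_{\rm E}/\psi_{z_1})\big)\Big](x).$$
Apply (A.1) first to $f_{\rm E}/\psi_{z_1}$ and then to $\psi_{z_0}^{-1}P^Z_{0,T}\psi_{z_1}$. By Lemmas 2.1 and 3.2, the second function has $\sup/\inf\le e^{\theta z_0}$ on $(0,z_0]$, whatever the transition is. Taking logarithms gives the claim. ∎
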